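\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Minimizing the Largest Markov Equivalence Class on a Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditional independence relations determine a directed acyclic graph (DAG) only up to its Markov equivalence class (MEC).
The largest MEC on a skeleton therefore measures how many causal explanations can remain when that skeleton is learned from observational data.
We ask how small this class can be.
For all sufficiently large $p$, we prove that every skeleton on $p$ nodes without isolated nodes carries a MEC of size at least $\lceil 2p/5\rceil+2$, and that a blow-up of the $5$-cycle attains this bound.
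The proof rests on a dichotomy.
For fixed $\varepsilon>0$ and large $p$, every skeleton either carries a MEC of size greater than $p^{2-\varepsilon}$, or lies within $\varepsilon p^2$ edge changes of one of three explicit families of graphs, on which all MECs have size at most $4p$.
We also show that on every skeleton the size of the largest MEC exceeds both the maximum degree and a quarter of the vertex cover number.
\end{abstract}

\section{INTRODUCTION}
\label{sec: introduction}

A directed acyclic graph (DAG) describes a causal system through the conditional independence relations that it imposes on the variables (Pearl, 2000; Spirtes et al., 2001).
The DAGs that impose the same relations form a \emph{Markov equivalence class} (MEC).
By a theorem of Verma and Pearl (1990), two DAGs lie in one MEC exactly when they share their underlying undirected graph, or \emph{skeleton}, and their \emph{immoralities}, which are the induced subgraphs $a\to b\leftarrow c$.
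The size of a MEC is thus the number of causal explanations that conditional independence tests cannot separate.
This paper asks how small a skeleton can force that number to be.

Earlier work on class sizes follows two main lines.
The first computes the size of a given class (He et al., 2015; He and Yu, 2016; Wien\"obst et al., 2021).
The second studies typical classes, which are small for uniformly random DAGs (Gillispie and Perlman, 2001; Schmid and Sly, 2022) and large for sparse random DAGs (Jahn et al., 2025).
Radhakrishnan, Solus and Uhler (2017) proposed instead to fix the skeleton $G$ and to treat its MECs as a source of graph invariants.
They introduced a polynomial $M(G;x)$ that counts MECs by immoralities, together with the function
$$
S(G;x)=\sum_{k\geq1}\frac{s_k(G)}{k^x},
$$
where $s_k(G)$ is the number of MECs of size $k$ on $G$.
They studied the degree of $M(G;x)$, called the immorality number, by way of stars and vertex covers.
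We consider the corresponding statistic of $S(G;x)$,
$$
L(G):=\max\{k: s_k(G)>0\},
$$
and call it the \emph{ambiguity number} of $G$.
It is the best bound on the class size that one can give knowing only the skeleton.

On $p$ nodes, the largest ambiguity number is $L(K_p)=p!$.
The smallest is $1$, for the graph with no edges, so the natural question excludes isolated nodes.
\begin{quote}
\emph{Which connected skeleton on $p$ nodes is the least ambiguous, and how large is its largest MEC?}
\end{quote}
We have not found this question in the literature, but known results give bounds in special cases.
A connected chordal graph has $L(G)\geq p$, since any node can be the unique source of an acyclic orientation without immoralities (He et al., 2015).
Class sizes on trees are bounded in (Radhakrishnan et al., 2018).
In general, $L(G)$ is at least the order of the largest induced tree, a parameter introduced by Erd\H{o}s, Saks and S\'os (1986).
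Fox, Loh and Sudakov (2009) proved that a connected triangle-free graph has an induced tree on at least $\sqrt p$ nodes, and that a connected $K_r$-free graph has one on at least $\log p/(4\log r)$ nodes when $r\geq4$.
Both bounds are tight up to constant factors, so a single induced tree cannot give more.

Our first theorem answers the question exactly for large $p$.
A \emph{blow-up} of a graph replaces each node by a nonempty independent set, called a \emph{part}, and each edge by a complete bipartite graph.
It is \emph{balanced} if all parts have the same size.

\begin{theorem}
\label{thm: extremal}
There are constants $\delta>0$ and $p_0$ such that the following hold for all graphs $G$ on $p\geq p_0$ nodes with no isolated nodes.
\begin{enumerate}[(1)]
\item $L(G)\geq\lceil 2p/5\rceil+2$. Equality holds for some blow-up of the $5$-cycle $C_5$, and when $5$ divides $p$ it holds only for the balanced blow-up.
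\item If $L(G)\leq(2/5+\delta)p$, then deleting at most five nodes from $G$ leaves a blow-up of $C_5$.
\end{enumerate}
\end{theorem}

Blow-ups of $C_5$ are connected, so the minimum over connected skeletons is the same.
Some restriction on $p$ is needed, since the bound in (1) fails for $p=10$ (Example~\ref{ex: crown}).

Our second theorem describes all skeletons whose ambiguity number is polynomially smaller than $p^2$.
A \emph{Ferrers graph} is a bipartite graph in which the neighborhoods on one side are nested.
We call a graph \emph{basic} if it has no edges, or if deleting its isolated nodes leaves a Ferrers graph, a blow-up of $C_5$, or a complete tripartite graph.

\begin{theorem}
\label{thm: dichotomy}
Every basic graph $G$ on $p$ nodes has $L(G)\leq4p$.
Conversely, for every $\varepsilon>0$ and all sufficiently large $p$, every graph $G$ on $p$ nodes with $L(G)\leq p^{2-\varepsilon}$ can be made basic by adding and deleting at most $\varepsilon p^2$ edges in total.
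\end{theorem}

The exponent $2$ cannot be increased (Example~\ref{ex: path}).
Both theorems rely on inequalities that tie $L(G)$ to the maximum degree $\Delta(G)$, the minimum size $\tau(G)$ of a vertex cover, and the independence number $\alpha(G)$.
These hold for any number of nodes.

\begin{theorem}
\label{thm: parameters}
Every graph $G$ satisfies $L(G)\geq\Delta(G)+1$ and $L(G)>\tau(G)/4$.
For every $\eta>0$ there is a constant $C_\eta$ such that every graph $G$ with no isolated nodes satisfies
$$
\alpha(G)\leq L(G)+C_\eta L(G)^{1/2+\eta}.
$$
\end{theorem}

In Section~\ref{sec: stars} we show how to multiply classes and prove Theorem~\ref{thm: parameters}.
We prove Theorem~\ref{thm: dichotomy} in Section~\ref{sec: dichotomy} and Theorem~\ref{thm: extremal} in Section~\ref{sec: extremal}.

\section{AMBIGUITY NUMBERS AND INDUCED STARS}
\label{sec: stars}

In this section, we build large MECs from induced subgraphs.
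Let $G=(V,E)$ be a finite simple graph, and let $N(v)$ be the set of neighbors of $v$.
For $X\subseteq V$ we write $L(X)$ for the ambiguity number of the induced subgraph $G[X]$, with $L(\emptyset)=1$, and we abbreviate $L(G)$ to $L$.
A node or set is \emph{complete} to a disjoint set if all edges between them are present, and \emph{anticomplete} if none are.
We say that $X$ is \emph{blind} to a disjoint set $Y$ if each node of $X$ is either complete or anticomplete to $Y$.

\subsection{PRODUCTS OF CLASSES}

\begin{lemma}
\label{lem: product}
If $X$ is blind to $Y$, then $L\geq L(X)L(Y)$.
In particular, $L\geq L(X)$ for every $X\subseteq V$.
\end{lemma}

\begin{proof}
Let $Z=V\setminus(X\cup Y)$ and fix an acyclic orientation of $G[Z]$.
Direct the edges between the three sets from $X$ to $Y\cup Z$ and from $Y$ to $Z$.
Orient each of $G[X]$ and $G[Y]$ by any member of a fixed largest MEC on that graph.
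This gives $L(X)L(Y)$ DAGs on $G$.

They all have the same immoralities.
Indeed, the parents of a node of $Z$ do not depend on the choices, and an immorality with head in $X$ lies inside $X$.
If a node of $Y$ has a parent in $X$, then that parent is complete to $Y$.
Hence an immorality with head in $Y$ has both tails in $X$ or both tails in $Y$, and neither kind depends on the choices.
\end{proof}

A tree on $k$ nodes has exactly $k$ orientations without immoralities, one for each choice of source, and they form a MEC.
By Lemma~\ref{lem: product}, $L$ is at least the product of the orders of the components of any induced forest.
In particular, an induced matching with $\nu$ edges gives $L\geq2^\nu$; compare the matchings of reversible edges in (Jahn et al., 2025).
We will often use the case of two stars.
If $u$ and $v$ are distinct nonadjacent nodes outside an independent set $I$, then
\begin{equation}
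\label{eq: crossing}
|(I\cap N(u))\setminus N(v)|\cdot|(I\cap N(v))\setminus N(u)|<L.
\end{equation}
If $u$ has at least as many neighbors in $I$ as $v$ has, then the second factor is at most the first, and so it is less than $\sqrt L$.

The next lemma is an elementary instance of the counting formulas for chordal graphs in (He et al., 2015; He and Yu, 2016).

\begin{lemma}
\label{lem: split}
Let $K$ be a clique of size $k\geq1$, and let $I$ be an independent set disjoint from $K$.
If $y\in I$ has $d_y$ neighbors in $K$, then
$$
L(K\cup I)\geq k!+\sum_{y\in I}d_y\cdot d_y!\,(k-d_y)!.
$$
\end{lemma}

\begin{proof}
Orient $G[K\cup I]$ according to a linear order.
Listing $K$ before $I$ gives $k!$ DAGs.
Alternatively, choose $y\in I$ and list $K$ with the neighbors of $y$ first.
Insert $y$ immediately before one of its neighbors, and put the rest of $I$ last.
This gives $d_y\cdot d_y!\,(k-d_y)!$ DAGs in which $y$ is the only node of $I$ with a child.
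In all of these DAGs the parents of each node form a clique, so they lie in the MEC with no immoralities.
\end{proof}

For upper bounds we use the \emph{essential graph} of a MEC, in which an edge is directed exactly when all members of the class agree on it.
The connected components of its undirected edges are its \emph{chain components}.
Andersson, Madigan and Perlman (1997) proved that an essential graph has no partially directed cycle and no induced $a\to b-c$, and that its chain components are chordal.
It follows that the chain components are induced subgraphs of $G$, and that they can be ordered so that each is blind to every later one.
A member of the class is determined by the orientations it gives the chain components, and these are acyclic and free of immoralities.
We call a component \emph{nontrivial} if it has an edge.

\begin{lemma}
\label{lem: triangle-free}
If $G$ is triangle-free, then $L$ is the maximum, over the induced forests of $G$, of the product of the orders of the components.
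\end{lemma}

\begin{proof}
We have seen the lower bound.
The chain components of a MEC on $G$ are chordal and triangle-free, so they are trees.
No node is complete to both ends of an edge, so the nontrivial chain components are pairwise anticomplete.
They form an induced forest, and the size of the class is at most the product of their orders.
\end{proof}

\begin{example}
\label{ex: five-cycle}
Let $G$ be a blow-up of $C_5$.
It is triangle-free and has no induced $2K_2$, the graph consisting of two disjoint edges.
An induced forest therefore has at most one nontrivial component, and this tree has diameter at most three.
Deleting at most two of its nodes leaves an independent set, so $L\leq\alpha(G)+2$.
For $p=5q+r$ with $q\geq1$ and $0\leq r\leq4$, give $r$ consecutive parts size $q+1$ and the others size $q$.
The maximal independent sets are the unions of two nonconsecutive parts.
Thus $\alpha(G)=\lceil2p/5\rceil$ and $L\leq\lceil2p/5\rceil+2$.
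\end{example}

\subsection{NEIGHBORHOODS, VERTEX COVERS AND COLORINGS}

Wagon (1980) bounded chromatic numbers by splitting a graph into the nodes that have a neighbor in a clique and those that do not.
The next three lemmas apply this idea to a single edge.
The first shows that the bound of Lemma~\ref{lem: split} for common neighbors of a clique holds even when these neighbors are not independent.

\begin{lemma}
\label{lem: neighborhood}
If a clique $K$ of size $k\geq1$ is complete to a set $W$, then
$$
L(K\cup W)\geq k!\,(k|W|+1).
$$
\end{lemma}

\begin{proof}
We use induction on $|W|$, for all $k$ at once.
If $W$ is independent, apply Lemma~\ref{lem: split}.
Otherwise choose an edge $uv$ in $W$, and cover $W$ by the three smaller sets
$$
W_u=W\cap N(u),\qquad W_v=W\cap N(v),\qquad W_0=W\setminus(W_u\cup W_v).
$$
Put $\Lambda=L(K\cup W)$.
The clique $K\cup\{u\}$ is complete to $W_u$.
By induction and the inequality $(k+1)^2\geq4k$,
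$$
|W_u|\leq\frac{\Lambda}{(k+1)\cdot(k+1)!}\leq\frac{\Lambda}{4k\cdot k!},
$$
and the same bound holds for $W_v$.
The set $K\cup W_0$ is blind to $\{u,v\}$, so $L(K\cup W_0)\leq\Lambda/2$.
By induction, $|W_0|\leq\Lambda/(2k\cdot k!)-1/k$.
Adding the three bounds gives $|W|\leq\Lambda/(k\cdot k!)-1/k$.
\end{proof}

\begin{lemma}
\label{lem: cover}
Writing $\Delta=\Delta(G)$, we have
$$
\tau(G)<4L,\qquad \tau(G)\leq2\Delta\log_2L,\qquad \tau(G)\leq7\sqrt{\Delta L}.
$$
\end{lemma}

\begin{proof}
Let $X_0=V$.
As long as $X_i$ contains an edge $u_iv_i$, put $X_{i+1}=X_i\setminus(N(u_i)\cup N(v_i))$.
By Lemma~\ref{lem: product}, $L(X_i)\leq2^{-i}L$, so the process stops at an independent set $X_t$ with $t\leq\log_2L$.
By Lemma~\ref{lem: neighborhood} with $k=1$, all degrees in $G[X_i]$ are at most $2^{-i}L$.
Therefore
$$
\tau(G)\leq|V\setminus X_t|\leq2\sum_{i=0}^{t-1}\min\{\Delta,\,2^{-i}L\}.
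$$
The three claims follow on bounding the minimum by $2^{-i}L$, by $\Delta$, and by their geometric mean.
\end{proof}

\begin{lemma}
\label{lem: coloring}
For every $\eta>0$, the chromatic number satisfies $\chi(G)=O_\eta(L^\eta)$.
\end{lemma}

\begin{proof}
Suppose that cliques of $G$ have at most $\omega$ nodes and induced matchings have at most $\nu$ edges.
We claim that $\chi(G)\leq2^\omega\binom{\nu+\omega}{\omega}$.
This is clear if $G$ has no edges.
If $uv$ is an edge, then cliques in $N(u)$ and in $N(v)$ have at most $\omega-1$ nodes, and induced matchings in $V\setminus(N(u)\cup N(v))$ have at most $\nu-1$ edges.
The claim follows by induction on $\nu+\omega$ and Pascal's identity.

For every $\theta>0$, the binomial theorem now gives
$$
\chi(G)\leq(1+\theta)^\nu\,(2+2/\theta)^\omega.
$$
We may take $\nu$ and $\omega$ with $2^\nu\leq L$ and $\omega!\leq L$.
Choose $1+\theta=2^{\eta/2}$.
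The first factor is then at most $L^{\eta/2}$, and the second is $O_\eta((\omega!)^{\eta/2})=O_\eta(L^{\eta/2})$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: parameters}}

The first two inequalities are contained in Lemmas~\ref{lem: neighborhood} and~\ref{lem: cover}.
For the third, let $I_0$ be a maximum independent set.
As long as some node has at least $\sqrt L$ neighbors in $I_{j-1}$, choose a node $v_j$ with the most neighbors in $I_{j-1}$ and put $I_j=I_{j-1}\setminus N(v_j)$.
Suppose that the process stops at $I_k$.

Let $i<j$.
The node $v_j$ has at least $\sqrt L$ neighbors in $I_{i-1}\setminus N(v_i)$, and $v_i$ has at least as many neighbors in $I_{i-1}$ as $v_j$ has.
By \eqref{eq: crossing}, the two nodes are adjacent.
Thus $\{v_1,\ldots,v_k\}$ is a clique in which every node of $I_0\setminus I_k$ has a neighbor.
Lemma~\ref{lem: split} gives $|I_0\setminus I_k|\leq L$.

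To bound $|I_k|$ we use a minimal cover, as in (Lemma 2, Fox et al., 2009).
Since $G$ has no isolated nodes, there is a minimal set $X$ in which every node of $I_k$ has a neighbor.
The stopping rule gives $|I_k|\leq|X|\sqrt L$.
By minimality, each $x\in X$ has a neighbor in $I_k$ that is adjacent to no other node of $X$.
An independent subset of $X$ forms an induced matching with these neighbors, so it has at most $\log_2L$ nodes.
Hence $|X|\leq\chi(G)\log_2L$, and Lemma~\ref{lem: coloring} gives $|I_k|=O_\eta(L^{1/2+\eta})$. \hfill$\square$

\section{SKELETONS OF SUBQUADRATIC AMBIGUITY}
\label{sec: dichotomy}

In this section, we show that a graph far from basic contains two or three stars whose orders can be multiplied to give a MEC of nearly quadratic size.
From here on, asymptotic notation refers to a sequence of graphs whose number of nodes $p$ tends to infinity.

The \emph{paw} is a triangle with one pendant edge.
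If the ends of one edge are blind to the ends of another, then the four nodes induce $2K_2$, the paw, or $K_4$.
Basic graphs contain none of these as induced subgraphs.
We treat $2K_2$ and the paw together, and then turn to $K_4$, which needs a different argument.

\subsection{MULTIPLYING LARGE STARS}

\begin{lemma}
\label{lem: few copies}
Fix $\varepsilon>0$.
If $L\leq p^{2-\varepsilon}$, then $G$ has $o(p^4)$ induced copies of $2K_2$ and of the paw.
\end{lemma}

\begin{proof}
Each copy consists of disjoint edges $ua$ and $vb$, where $a$ is anticomplete to $\{v,b\}$ and $u$ is complete or anticomplete to $\{v,b\}$.
Suppose that, along a subsequence, there are at least $cp^4$ such tuples for a constant $c>0$.
Put $\gamma=c/\chi(G)^2$, so that $\gamma=p^{-o(1)}$ by Lemma~\ref{lem: coloring}.
Take an optimal coloring, and fix the most frequent choice of $u$, $v$ and the colors of $a$ and $b$.
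We obtain independent sets $A\subseteq N(u)\setminus N(v)$ and $B\subseteq N(v)$, both avoiding $u$ and $v$, with at least $\gamma p^2$ nonadjacent pairs in $A\times B$.
Moreover, $u$ is complete or anticomplete to $\{v\}\cup B$.

Let $A_1$ consist of the nodes of $A$ with at least $\gamma p/2$ non-neighbors in $B$.
Then $|A_1|\geq\gamma p/2$.
Choose $a_0\in A_1$ with the most neighbors in $B$, and let $B_1=B\setminus N(a_0)$, so that $|B_1|\geq\gamma p/2$.
By \eqref{eq: crossing}, each node of $A_1$ has fewer than $\sqrt L$ neighbors in $B_1$.
Thus $G[A_1\cup B_1]$ has at most $p^{2-\varepsilon/2}$ edges.

Delete from this subgraph the at most $2p^{1-\varepsilon/4}$ nodes of degree greater than $p^{1-\varepsilon/4}$.
By Lemma~\ref{lem: cover}, the remaining graph has a vertex cover of size at most $2p^{1-\varepsilon/4}\log_2L$, which we also delete.
For large $p$ this leaves anticomplete sets $A_2\subseteq A_1$ and $B_2\subseteq B_1$, each of size at least $\gamma p/4$.
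The star $\{u\}\cup A_2$ is blind to the star $\{v\}\cup B_2$.
Hence $L\geq\gamma^2p^2/16=p^{2-o(1)}$, a contradiction.
\end{proof}

For $K_4$, the same approach would need two large sets that are complete to each other.
These need not exist, even in a nearly complete $4$-partite graph, because the missing edges may form an expander.
In that case we use the missing edges to find a third star.

\begin{lemma}
\label{lem: four parts}
Let $V_1,\ldots,V_4$ be disjoint independent sets of size $m\geq1$.
Suppose that each node in one of them has at most $m/400$ non-neighbors in each of the other three.
Then $L\geq m^2/1536$.
\end{lemma}

\begin{proof}
Call $(A,B)$ a \emph{good pair} if $A\subseteq V_i$ and $B\subseteq V_j$ for some $i\neq j$, the set $A$ is complete to $B$, and $|A|\geq m/96$ and $|B|\geq m/4$.
Given a good pair, choose adjacent nodes $u$ and $v$, one from each of the other two sets.
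Removing the non-neighbors of $u$ and of $v$ from $A$ and $B$ leaves sets $A'$ and $B'$ of at least half the original sizes.
The stars $\{u\}\cup A'$ and $\{v\}\cup B'$ are complete to each other, so $L\geq(m/192)(m/8)$, as required.
We may therefore assume that there is no good pair.

Start with $W_i=V_i$, and repeat the following round as long as fewer than $m/2$ nodes have been deleted in total.
Let $D\leq m/400$ be the largest number of non-neighbors that a node of one $W_i$ has in another $W_j$.
Since $(W_1,W_2)$ is not good, $D\geq1$.
Renumber the sets, for this round only, so that some $v\in W_2$ has a set $Q$ of exactly $D$ non-neighbors in $W_4$.
Let $T$ be the set of nodes of $W_1$ with a non-neighbor in $Q$.
If $|T|>3D$, stop.
Otherwise delete $Q\cup T$, and note that $Q$ is complete to what remains of $W_1$.

Suppose that we never find $|T|>3D$.
Then between $m/2$ and $m/2+m/100$ nodes are deleted, and the sets $Q$ have total size at least $m/8$.
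There are twelve choices for the ordered pair of original sets that play the roles of $W_4$ and $W_1$ in a round.
For one such pair $(V_i,V_j)$, the corresponding sets $Q$ have a union of size at least $m/96$.
This union and the final $W_j$ form a good pair, a contradiction.

So consider a round with $|T|>3D$.
At most $D$ nodes of $T$ are nonadjacent to $v$.
There are at most $D^2$ nonadjacent pairs in $Q\times W_1$, so at most $2D$ nodes of $T$ have $D/2$ or more non-neighbors in $Q$.
Hence some $u\in T$ is adjacent to $v$ and to more than half of $Q$.
Choose $w\in Q$ nonadjacent to $u$, and put
$$
A_0=W_3\cap N(u)\cap N(v)\cap N(w),\qquad B_1=Q\cap N(u),\qquad B_2=W_4\cap N(u)\cap N(v).
$$
Then $|B_1|>D/2$, and $|A_0|$ and $|B_2|$ are at least $m/2-3D\geq m/4$.

Let $A$ be a uniformly random subset of $A_0$ of size $\lfloor m/(16D)\rfloor$.
A node of $W_4$ fails to be complete to $A$ with probability at most $D|A|/|A_0|\leq1/4$.
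So for some $A$, the fractions of $B_1$ and of $B_2$ that fail add up to at most $1/2$.
For this $A$, let $B_i'$ be the set of nodes of $B_i$ complete to $A$, so that $|B_i'|\geq|B_i|/2$.
Consider the three disjoint stars
$$
X_0=\{w\}\cup A,\qquad X_1=\{u\}\cup B_1',\qquad X_2=\{v\}\cup B_2'.
$$
The node $w$ is anticomplete to $X_1\cup X_2$, and $A$ is complete to this set.
The node $u$ is complete to $X_2$, and $B_1'$ is anticomplete to it.
Applying Lemma~\ref{lem: product} twice gives
$$
L\geq|X_0|\,|X_1|\,|X_2|\geq\frac{m}{16D}\cdot\frac D4\cdot\frac m8=\frac{m^2}{512},
$$
which completes the proof.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: dichotomy}}

Let $G$ be basic.
It has no induced $2K_2$, paw or $K_4$, so every MEC on $G$ has at most one nontrivial chain component.
If that component is a tree, the class has size at most $p$.
Otherwise it is a chordal complete tripartite graph, and so it consists of an edge $uv$ complete to an independent set $I$.
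Consider an acyclic orientation of it with no immoralities and with $u\to v$.
Any node of $I$ with a child is a parent of $v$, so there is at most one such node, and its edge to $u$ has two possible directions.
The class therefore has size at most $2(1+2|I|)\leq4p$.

For the converse we use three published results.
\begin{enumerate}[(a)]
\item Let $\mathcal F$ be a finite family of graphs. A graph with $o(p^{|V(F)|})$ induced copies of each $F\in\mathcal F$ can be made free of all such copies by $o(p^2)$ edge changes. This is the induced removal lemma (Alon et al., 2000).
\item A connected graph with no induced paw is triangle-free or complete multipartite (Olariu, 1988).
\item A connected triangle-free graph with no induced $2K_2$ is bipartite or a blow-up of $C_5$ (Chung et al., 1990).
\end{enumerate}

Suppose that for some $\varepsilon>0$ there are counterexamples $G$ with $p\to\infty$.
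By Lemma~\ref{lem: few copies} and (a), $G$ differs in $o(p^2)$ edges from a graph $G'$ with no induced $2K_2$ or paw.
The graph $G'$ has at most one nontrivial component, and it is not basic for large $p$.
A bipartite graph with no induced $2K_2$ is a Ferrers graph.
So by (b) and (c), the nontrivial component of $G'$ is complete multipartite.

Let its parts be $P_1,P_2,\ldots$, in nonincreasing order of size.
If $|P_4|+|P_5|+\cdots\leq\varepsilon p/2$, then deleting the edges at these parts makes $G'$ basic, and $G$ is not a counterexample.
So this sum exceeds $\varepsilon p/2$.
We can then find disjoint unions of parts $U_1,\ldots,U_4$, each of size at least $\varepsilon p/16$.
Indeed, if $|P_4|\geq\varepsilon p/16$, take the four largest parts.
Otherwise, group $P_4,P_5,\ldots$ greedily into sets of size between $\varepsilon p/16$ and $\varepsilon p/8$.
In $G$ there are $o(p^2)$ nonadjacent pairs between different sets $U_i$.

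Let $m=\lfloor\varepsilon p/(64\chi(G))\rfloor$, which is $p^{1-o(1)}$ by Lemma~\ref{lem: coloring}.
Cut the color classes of an optimal coloring of $G[U_i]$ into blocks of size $2m$.
Fewer than $2m\chi(G)\leq|U_i|/2$ nodes are left over.
Choose one block from each $U_i$, uniformly and independently.
Each node is chosen with probability $O(m/p)$, so some choice has $o(m^2)$ nonadjacent pairs between different blocks.
Only $o(m)$ nodes in these blocks have more than $m/400$ non-neighbors in another of them.
Discard these nodes, and trim each block to size $m$.
Lemma~\ref{lem: four parts} now gives $L\geq p^{2-o(1)}$, a contradiction. \hfill$\square$

\section{THE LEAST AMBIGUOUS SKELETONS}
\label{sec: extremal}

In this section, we pass from the approximate structure in Theorem~\ref{thm: dichotomy} to an exact one.
The first step is to replace edge changes by node deletions.

\begin{lemma}
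\label{lem: cleaning}
If $L=O(p)$ and $G[X]$ has $o(p^2)$ edges, then $X$ contains an independent set of size $|X|-o(p)$.
\end{lemma}

\begin{proof}
After deleting $o(p)$ nodes, $G[X]$ has maximum degree $o(p)$.
By the last bound in Lemma~\ref{lem: cover}, the remaining graph has a vertex cover of size $o(p)$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: extremal}}

Example~\ref{ex: five-cycle} gives a blow-up of $C_5$ with $L\leq\lceil2p/5\rceil+2$.
If any other assertion fails for every choice of $\delta$ and $p_0$, then there is a sequence of counterexamples $G$ with no isolated nodes, with $p\to\infty$, and with
\begin{equation}
\label{eq: small}
L\leq(2+o(1))n,\qquad\text{where } n=p/5.
\end{equation}
We show in four steps that such graphs satisfy all the assertions when $p$ is large.
Indices of parts are read modulo $5$.

\medskip
\noindent\emph{Step 1: $G$ is close to a balanced blow-up of $C_5$.}
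By Theorem~\ref{thm: dichotomy}, $G$ differs in $o(p^2)$ edges from a basic graph $G'$.
Lemma~\ref{lem: cleaning} and Theorem~\ref{thm: parameters} give
$$
\alpha(G')\leq\alpha(G)+o(p)\leq(2+o(1))n.
$$
Hence $G'$ is not bipartite.
Suppose that $G'$ is a complete tripartite graph together with isolated nodes.
Its largest part and its isolated nodes form an independent set, so the other two parts together have at least $(3-o(1))n$ nodes.
The largest part then has linear size, and one of its nodes has degree at least $(3-o(1))n$ in $G$.
This contradicts $\Delta(G)<L$.

So $G'$ is a blow-up of $C_5$ with parts $U_1,\ldots,U_5$, together with $z$ isolated nodes.
It has five independent sets of sizes $z+|U_i|+|U_{i+2}|$, whose average is $2n+3z/5$.
Thus $z=o(p)$ and $|U_i|+|U_{i+2}|=(2+o(1))n$ for all $i$.
It follows that $|U_i|=(1+o(1))n$.

\medskip
\noindent\emph{Step 2: all but $o(p)$ nodes induce a blow-up of $C_5$.}
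By Lemma~\ref{lem: cleaning}, we can delete $o(p)$ nodes from each $U_i$ to obtain sets $V_i$ such that every $V_i\cup V_{i+2}$ is independent in $G$.
After deleting $o(p)$ more, each node of $V_i$ has $o(p)$ non-neighbors in $V_{i-1}\cup V_{i+1}$.
If $a\in V_1$ and $b\in V_2$ were nonadjacent, then \eqref{eq: crossing} with $I=V_3\cup V_5$ would give $L\geq(1-o(1))n^2$.
By symmetry, each $V_i$ is complete to $V_{i+1}$.

Add nodes to the parts for as long as they continue to induce a blow-up of $C_5$.
We still have $|V_i|=(1+o(1))n$.
Let $C=V_1\cup\cdots\cup V_5$ and $R=V\setminus C$.

\medskip
\noindent\emph{Step 3: $R$ has at most five nodes.}
We prove the following.
\begin{enumerate}[(i)]
\item A node of $R$ has at most one neighbor in each part, and it does not have neighbors in two consecutive parts.
\item The set $R$ is independent.
\item Each part is joined to $R$ by at most one edge.
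\end{enumerate}

Let $w\in R$, and suppose that $w$ has neighbors $a\in V_1$ and $b\in V_2$.
Every node of the independent set $V_3\cup V_5$ has a neighbor in the triangle $\{w,a,b\}$, and so contributes at least $2$ to the sum in Lemma~\ref{lem: split}.
This gives $L\geq(4-o(1))n$, contrary to \eqref{eq: small}.
Thus $w$ does not have neighbors in consecutive parts, and by symmetry we may assume that $N(w)\cap C\subseteq V_1\cup V_3$.

Since $w$ cannot be added to $V_2$, it has a non-neighbor $a$ in $V_1\cup V_3$, say in $V_1$.
The stars $\{a\}\cup V_5$ and $\{w\}\cup(N(w)\cap V_3)$ are anticomplete, so
$$
L\geq|V_5|\,(1+|N(w)\cap V_3|).
$$
By \eqref{eq: small}, $w$ has at most one neighbor in $V_3$.
It then has a non-neighbor in $V_3$, and the symmetric argument shows that it has at most one neighbor in $V_1$.
This proves (i).

By (i), the ends of an edge in $R$ would have at most four neighbors in $C$.
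They would be anticomplete to a star in $C$ on $(2-o(1))n$ nodes, giving $L\geq(4-o(1))n$.
This proves (ii).

Suppose that $wa$ and $w'a'$ are distinct edges with $w,w'\in R$ and $a,a'\in V_1$.
By (i) and (ii), $w\neq w'$, and the set $X=\{w,w',a,a'\}$ induces either a path on three nodes or $2K_2$.
Hence $L(X)\geq3$.
The set $X$ is anticomplete to all but at most two nodes of $V_3\cup V_4$, and so to a star on $(1-o(1))n$ nodes.
This gives $L\geq(3-o(1))n$, and proves (iii).

As $G$ has no isolated nodes, each node of $R$ has one or two neighbors, all in $C$.
By (iii), $|R|\leq5$, which is assertion (2).

\medskip
\noindent\emph{Step 4: averaging over five trees.}
For any $j$ and any centers $b\in V_{j+2}$ and $c\in V_{j+3}$, the set
\begin{equation}
\label{eq: double star}
V_{j+1}\cup\{b,c\}\cup V_{j+4}
\end{equation}
induces a tree.
By (ii), it still induces a tree after we add every node of $R$ that has exactly one neighbor in it.
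Call a node of $C$ \emph{marked} if it has a neighbor in $R$.
By (iii), each part has at most one marked node.
Let $T_j$ be the node set of the enlarged tree obtained by choosing marked centers whenever possible.

With this choice, the set \eqref{eq: double star} contains all marked nodes outside $V_j$.
So a node of $R$ with one neighbor lies in four of the sets $T_j$, and a node with two neighbors lies in two of them.
Therefore
\begin{equation}
\label{eq: average}
5L\geq\sum_{j=1}^5|T_j|\geq2|C|+10+2|R|=2p+10.
\end{equation}
Since $L$ is an integer, $L\geq\lceil2p/5\rceil+2$.

Finally, suppose that $L=2p/5+2$.
By \eqref{eq: average}, $|T_j|=L$ for all $j$, and every node of $R$ has two neighbors.
Suppose that $w\in R$, say with neighbors in $V_1$ and $V_3$.
By (i) and (iii), any other node of $R$ has a neighbor in $V_2$, so there is at most one other node.
Hence $V_4$ or $V_5$ has no marked node, and by reflection we may assume that $V_5$ has none.
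Then $T_5$ contains no node of $R$.
But choosing unmarked centers in $V_2$ and $V_3$ allows us to add $w$, which gives an induced tree larger than $T_5$.
This contradiction shows that $R$ is empty.
The equations $|V_{j+1}|+|V_{j+4}|=2p/5$ now force all five parts to have size $p/5$. \hfill$\square$

\subsection{EXAMPLES AND A BOUND FOR VERTEX COVERS}

We first show that the restrictions in Theorems~\ref{thm: extremal} and~\ref{thm: dichotomy} are needed.

\begin{example}
\label{ex: crown}
Let $G$ be $K_{5,5}$ with a perfect matching removed, and consider an induced forest with no isolated nodes.
If it has a single node on one side, it is a star on at most five nodes.
If it has at least two nodes on each side, then it has at most three on each side, since two nodes of a forest have at most one common neighbor.
Three nodes from each side span at least six edges, so they contain a cycle.
Two nodes from one side and three from the other span at least four edges, so such a forest is a tree.
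By Lemma~\ref{lem: triangle-free}, $L=5$, whereas $\lceil2p/5\rceil+2=6$.
\end{example}

\begin{example}
\label{ex: path}
Let $G$ be a balanced blow-up of the path on five nodes.
It is connected and bipartite, and its induced matchings have at most two edges.
By Lemma~\ref{lem: triangle-free}, $L\leq p^2/4$.
It has $(p/5)^4$ induced copies of $2K_2$, and one edge change affects $O(p^2)$ of them.
So $\Omega(p^2)$ changes are needed to make $G$ basic.
Thus $p^{2-\varepsilon}$ cannot be replaced by $p^2$ in Theorem~\ref{thm: dichotomy}.
\end{example}

The dichotomy also gives the best asymptotic constant in the vertex cover bound of Theorem~\ref{thm: parameters}.

\begin{corollary}
\label{cor: cover}
As $\tau(G)\to\infty$, we have $L(G)\geq(2/3-o(1))\tau(G)$.
The constant $2/3$ is best possible.
\end{corollary}

\begin{proof}
We may assume that $G$ has no isolated nodes and that $L\leq\tau(G)$.
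By Theorem~\ref{thm: parameters}, $p=\alpha(G)+\tau(G)\leq(2+o(1))\tau(G)$.
By Theorem~\ref{thm: dichotomy}, $G$ differs in $o(p^2)$ edges from a basic graph $G'$, and $\tau(G)\leq\tau(G')+o(p)$ by Lemma~\ref{lem: cleaning}.
If $G'$ is triangle-free, then $\tau(G')\leq3p/5$, and the claim follows from Theorem~\ref{thm: extremal}.
Otherwise $G'$ is complete tripartite apart from isolated nodes, and its two smaller parts together have at least $\tau(G)-o(p)$ nodes.
Its largest part has linear size, so $L>\Delta(G)\geq\tau(G)-o(p)$.
For sharpness, the balanced blow-up of $C_5$ has $\tau(G)=3p/5$ and $L\leq2p/5+2$.
\end{proof}

\section{DISCUSSION}
\label{sec: discussion}

The last nonzero term of $S(G;x)$ records the worst case for causal discovery on the skeleton $G$.
We have shown that, for large skeletons without isolated nodes, this worst case always involves at least $\lceil2p/5\rceil+2$ DAGs.
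The skeletons that do best are dense and triangle-free, but they are not bipartite: by Lemma~\ref{lem: triangle-free}, the balanced complete bipartite graph has ambiguity number $p/2+1$.
The same lemma turns Theorem~\ref{thm: extremal} into a statement about undirected graphs.
Every sufficiently large triangle-free graph without isolated nodes has an induced forest whose component orders multiply to at least $2p/5+2$, although its induced trees may all have $O(\sqrt p)$ nodes.

Two questions remain open.
Our proof uses the induced removal lemma and gives no practical value of $p_0$, so it is natural to ask whether the weaker bound $L(G)\geq2p/5$ holds for every graph without isolated nodes.
It would also be interesting to know whether $p^{2-\varepsilon}$ in Theorem~\ref{thm: dichotomy} can be replaced by $cp^2$ for some $c>0$ depending on $\varepsilon$.

\subsubsection*{References}

N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. \emph{Efficient testing of large graphs}. Combinatorica 20.4 (2000): 451--476.

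S.~A.~Andersson, D.~Madigan and M.~D.~Perlman. \emph{A characterization of Markov equivalence classes for acyclic digraphs}. Annals of Statistics 25.2 (1997): 505--541.

F.~R.~K.~Chung, A.~Gy\'arf\'as, Z.~Tuza and W.~T.~Trotter. \emph{The maximum number of edges in $2K_2$-free graphs of bounded degree}. Discrete Mathematics 81.2 (1990): 129--135.

P.~Erd\H{o}s, M.~Saks and V.~T.~S\'os. \emph{Maximum induced trees in graphs}. Journal of Combinatorial Theory, Series B 41.1 (1986): 61--79.

J.~Fox, P.-S.~Loh and B.~Sudakov. \emph{Large induced trees in $K_r$-free graphs}. Journal of Combinatorial Theory, Series B 99.2 (2009): 494--501.

S.~B.~Gillispie and M.~D.~Perlman. \emph{Enumerating Markov equivalence classes of acyclic digraph models}. Proc.\ of the Conference on Uncertainty in Artificial Intelligence (2001).

Y.~He, J.~Jia and B.~Yu. \emph{Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs}. Journal of Machine Learning Research 16 (2015): 2589--2609.

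Y.~He and B.~Yu. \emph{Formulas for counting the sizes of Markov equivalence classes of directed acyclic graphs}. arXiv:1610.07921 (2016).

E.~Jahn, F.~Eberhardt and L.~J.~Schulman. \emph{Lower bounds on the size of Markov equivalence classes}. Proc.\ of the Conference on Uncertainty in Artificial Intelligence (2025). arXiv:2506.20933.

S.~Olariu. \emph{Paw-free graphs}. Information Processing Letters 28.1 (1988): 53--54.

J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes by number of immoralities}. Proc.\ of the Conference on Uncertainty in Artificial Intelligence (2017). arXiv:1611.07493.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes for DAG models on trees}. Discrete Applied Mathematics 244 (2018): 170--185.

D.~Schmid and A.~Sly. \emph{On the number and size of Markov equivalence classes of random directed acyclic graphs}. arXiv:2209.04395 (2022).

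P.~Spirtes, C.~N.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2001.

T.~Verma and J.~Pearl. \emph{Equivalence and synthesis of causal models}. Proc.\ of the Conference on Uncertainty in Artificial Intelligence (1990).

S.~Wagon. \emph{A bound on the chromatic number of graphs without certain induced subgraphs}. Journal of Combinatorial Theory, Series B 29.3 (1980): 345--346.

M.~Wien\"obst, M.~Bannach and M.~Li\'skiewicz. \emph{Polynomial-time algorithms for counting and sampling Markov equivalent DAGs}. Proc.\ of the AAAI Conference on Artificial Intelligence (2021). arXiv:2012.09679.

\end{document}
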